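# A Short Derivation of Resource-Induced Phase Transitions in Linear Estimation Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remembering past observations helps an organism track its environment, but memory is noisy and costly to run. For a scalar Gaussian model of this trade-off with linear memory control, Tottori and Kobayashi derived a necessary condition and an approximate sufficient condition for memory-based solutions to appear. They also explained why the transition is discontinuous, nonmonotonic, and subject to a scaling law. This Letter gives a short, self-contained proof of these results in the same setting. After a change of variables, the necessary condition follows by adding two equations, and the sufficient condition by evaluating the cost at one point. The proof makes no approximation and sharpens both conditions. The same variables give the exact phase boundaries in parametric form.

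---

*Introduction.—* An organism with noisy senses can react to its current observation alone, or it can also consult a memory of earlier ones. Which choice is better depends on the price and reliability of that memory. Experiments indicate that humans rely on memory mainly at intermediate levels of sensory uncertainty [1].

Tottori and Kobayashi posed this choice as an optimal control problem. They found numerically that the best strategy switches abruptly as resources change [2,3]. In Ref. [4] they treated linear memory controls analytically and placed the onset of memory between two explicit curves. The onset itself was computed only numerically.

This Letter reproves the results of Ref. [4], for the same model and controls, by a shorter route. The new ingredient is a pair of coordinates in which encoding an observation and stabilizing the memory play symmetric roles. No result of Refs. [2–4] is used in the proofs.

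*Model.—* We use the model of Refs. [2–4]. A scalar state $x_t$, its observation $y_t$, and a scalar memory $z_t$ obey

$$
dx_t=-x_t\,dt+\sqrt D\,d\omega_t,\qquad y_t=x_t+\eta_t,\qquad dz_t=v_t\,dt+\sqrt F\,d\xi_t. \tag{1}
$$

Here $\omega_t$ and $\xi_t$ are independent standard Wiener processes, and $\eta_t\sim\mathcal N(0,E)$ is drawn independently at each instant. As in Ref. [4], the memory control is linear:

$$
v_t=-\Phi_{zy}y_t-\Phi_{zz}z_t,\qquad \Phi_{zy}\in\mathbb R,\quad \Phi_{zz}\ge0. \tag{2}
$$

With the least-squares estimate $\hat x_t=\mathbb E[x_t\mid y_t,z_t]$, the objective is

$$
J(\Phi_{zy},\Phi_{zz})=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\left[Q(x_t-\hat x_t)^2+Mv_t^2\right]dt. \tag{3}
$$

All five parameters $D,E,F,Q,M$ are positive. Throughout, "optimal" means optimal among the controls (2). Replacing $z$ by $-z$ reverses the sign of $\Phi_{zy}$, so we take $\Phi_{zy}\ge0$.

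The *memoryless strategy* is $\Phi_{zy}=\Phi_{zz}=0$. A *memory-based solution* is a point with nonzero gains at which $\partial J/\partial\Phi_{zy}=\partial J/\partial\Phi_{zz}=0$.

*Known Results.—* Numerically, memory-based solutions appear at finite gains as $Q$ grows, and one of them later overtakes the memoryless strategy. Raising $E$ or $D$ can switch memory on and then off again [2,3].

The main result of Ref. [4] is that the transition depends only on $\beta:=E/D$ and $\delta:=QD/(MF)$, and is bracketed by the discriminants

$$
\Theta_Q:=\frac{2\beta^2\delta}{(1+2\beta)^2(1+4\beta)},\qquad
\Theta_M:=\frac{\beta^2\delta}{(1+2\beta)^2\left\{1+6\beta+\sqrt{4\beta(4+13\beta)}\right\}}. \tag{4}
$$

Memory-based solutions are absent when $\Theta_Q<1$ and present when $\Theta_M\ge1$. If the true existence condition is written $\Theta_T\ge1$, this reads $\Theta_Q\ge\Theta_T\ge\Theta_M$.

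The derivation there solves $\partial J/\partial\Phi_{zy}=0$ by nested radicals, encloses the curve $\partial J/\partial\Phi_{zz}=0$ between two auxiliary curves, and studies two quartic equations. The second quartic is truncated to a quadratic. The sufficiency of $\Theta_M\ge1$ therefore rests on an approximation, which is checked numerically.

*Theoretical Analysis.—* Define the parameters

$$
p:=\frac{2\beta}{1+2\beta},\qquad q:=1-p,\qquad \lambda:=p^2q\,\delta=\frac{4D^2E^2}{(D+2E)^3}\frac{Q}{MF}, \tag{5}
$$

and replace the two gains by

$$
r:=p\,\Phi_{zz},\qquad s:=\frac{D\,\Phi_{zy}^2}{F}\,\frac{1+r}{(1+\Phi_{zz})^2}. \tag{6}
$$

The objective then becomes [Supplemental Material, Sec. I]

$$
J=\frac{QDp}{2}+\frac{MF}{2pq}\,W,\qquad W(s,r):=ps+qr+sr-\lambda\,\frac{s}{1+s}\,\frac{r}{1+r}. \tag{7}
$$

The first three terms of $W$ are the cost of memory, and the last is its benefit. The memoryless strategy has $W=0$, and $W$ is unchanged by the exchange $(s,p)\leftrightarrow(r,q)$.

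Consider first a fixed $\Phi_{zz}$. The best encoding strength is [Sec. II]

$$
s^*=\max\left\{0,\sqrt\Theta-1\right\},\qquad \Theta:=\frac{\lambda r}{(1+r)(p+r)}. \tag{8}
$$

In the original variables, this gives Eqs. (9) and (10) of Ref. [4]. With one gain frozen, memory thus turns on continuously.

When both gains are free, the cost is of first order in $(s,r)$ near the origin, whereas the benefit is of second order. A weak memory never pays, so memory must turn on with a jump. The following theorem makes this precise [Sec. III].

**Theorem.** *For the model (1)–(3), with any positive $D,E,F,Q,M$, the following hold.*

*(i) Scaling. The values of $(D\Phi_{zy}^2/F,\ \Phi_{zz})$ at the memory-based solutions, and at the optimal strategies, depend only on $\beta$ and $\delta$.*

*(ii) Thresholds. There are numbers $\lambda_T$ and $\lambda_C$, depending only on $\beta$, with*

$$
4<\lambda_T\le\lambda_C\le\frac{27}{4}, \tag{9}
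$$

*such that a memory-based solution exists if and only if $\Theta_T:=\lambda/\lambda_T\ge1$, and the memoryless strategy fails to be optimal if and only if $\Theta_C:=\lambda/\lambda_C>1$. Moreover,*

$$
\Theta_Q>\Theta_T\ge\Theta_C>\Theta_M. \tag{10}
$$

*(iii) Discontinuity. The memoryless strategy is always a strict local minimum, and every memory-based solution has $\Phi_{zz}>1/\lambda$ and $D\Phi_{zy}^2/F>q/\lambda$. At fixed $\beta$, both optimal gains jump as $\lambda$ crosses $\lambda_C$.*

*(iv) Nonmonotonicity. For any $D$ and $E$, a memory-based solution is optimal once $Q/(MF)$ is large enough. If either $E$ or $D$ is made sufficiently small or sufficiently large, with the other four parameters fixed, then no memory-based solution exists and the memoryless strategy is optimal.*

By Eq. (10), the condition $\Theta_M\ge1$ is sufficient exactly as written in Eq. (4). It even guarantees that memory is optimal. Equation (9) locates both thresholds within a factor $27/16$ for every $\beta$.

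The thresholds can also be computed, although the Theorem does not require this [Sec. V].

**Proposition.** *In the same setting, let $\tau>0$ and $\rho\in(0,1)$ be the unique solutions of*

$$
2\beta=\frac{\tau^3(2+\tau)}{1+2\tau}=\frac{\rho^2(2-\rho)}{(1-\rho)^2(1+\rho)}, \tag{11}
$$

*and let $R:=\sqrt{1+2\tau+\tau^2+2\tau^3+\tau^4}$. Then*

$$
\lambda_T=\frac{(R+\tau+1)^2(R+\tau+\tau^2)^2}{(R+\tau)^3(R-\tau)}\ <\ \lambda_C=\frac{(2+\rho-\rho^2)^2}{1-\rho+\rho^2}. \tag{12}
$$

*For $\lambda>\lambda_T$ there are exactly two memory-based solutions with $\Phi_{zy}>0$. The one with the smaller $\Phi_{zz}$ is never optimal.*

For example, at $E=D$ the discriminants (4) place the onset between $\delta=22.5$ and $\delta\approx137.2$. Equation (9) narrows this range to between $27$ and $45.6$. By Eq. (12), memory-based solutions appear at $\delta\approx38.6$ and become optimal at $\delta\approx44.5$.

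*Discussion.—* All three features of the transition can be read from Eq. (7). The scaling law holds because $Q$, $M$, and $F$ enter $W$ only through $\lambda$. The transition is discontinuous because the benefit of memory is a product of two factors that are paid for separately. It is nonmonotonic because $\lambda$ vanishes for both very clean and very noisy observations. Reference [4] also observed that a faster environment acts like a smaller $\delta$, so the same formulas describe the effect of volatility [Sec. IV].

Reference [4] adopts the linear class (2) because the solution of the optimality conditions found in Refs. [2,3] is linear. We have worked in that class and make no claim about nonlinear controls, which can do better in other linear-quadratic-Gaussian problems with restricted memory [5].

---

# Supplemental Material

Sections I and III contain the whole proof of the Theorem.

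## I. Reformulation of Objective Function

This section derives Eq. (7) from the model. Write

$$
a:=\Phi_{zz},\qquad c:=\frac{\Phi_{zy}}{1+a},\qquad u:=\frac{c^2D}{F},
$$

so that $r=pa$ and $s=(1+r)u$. Note also that $2E/D=p/q$.

The noise $\eta_t$ has finite variance and is redrawn at every instant. It therefore contributes to $v_t^2$ but averages out of $\int v_t\,dt$, leaving $z$ with drift $-(1+a)cx-az$. This is also how the model is read in Ref. [4], Eq. (S14).

For $a>0$, the pair $(x,z)$ converges to a centered Gaussian steady state, whose averages we denote by $\langle\cdot\rangle$. Itô's formula for $x^2$, $xz$, and $z^2$ gives

$$
\langle x^2\rangle=\frac D2,\qquad \langle xz\rangle=-c\langle x^2\rangle,\qquad 2a\langle z^2\rangle+2(1+a)c\langle xz\rangle=F.
$$

By the second equation, $n:=z+cx$ is independent of $x$. Substituting $\langle z^2\rangle=\langle n^2\rangle+c^2D/2$ in the third gives $\langle n^2\rangle=F(1+u)/(2a)$.

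Thus $y=x+\eta$ and $z=-cx+n$ are two measurements of $x$ with independent Gaussian errors. By the standard Gaussian Bayes rule, their precisions add to that of the prior:

$$
\frac1{\langle(x-\hat x)^2\rangle}=\frac2D+\frac1E+\frac{c^2}{\langle n^2\rangle}=\frac{2}{Dp}\left(1+\frac{ru}{1+u}\right)=\frac2{Dp}\,\frac{1+s}{1+u}.
$$

Since $s-u=sr/(1+r)$, we obtain

$$
\langle(x-\hat x)^2\rangle=\frac{Dp}2\left(1-\frac{s}{1+s}\,\frac r{1+r}\right). \tag{S1}
$$

The control $v=-cx-an-(1+a)c\eta$ is a sum of three independent terms, so

$$
\langle v^2\rangle=\frac F2\left[u+a(1+u)+\frac pq(1+a)^2u\right]=\frac F2\left[a+\frac{(1+a)s}{q}\right]=\frac{F}{2pq}(ps+qr+sr). \tag{S2}
$$

For $a=0$, the variance of $z_t$ diverges while its covariance with $x_t$ stays bounded. The error therefore tends to $Dp/2$, and the mean of $v_t^2$ tends to $c^2(D/2+E)=Fs/(2q)$. Hence Eqs. (S1) and (S2) hold in this case too. Adding $Q$ times (S1) to $M$ times (S2) gives Eq. (7).

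## II. Optimization of $\Phi_{zy}$ Alone

At fixed $r$,

$$
\frac{\partial W}{\partial s}=p+r-\frac{\lambda r}{(1+s)^2(1+r)}=(p+r)\left[1-\frac{\Theta}{(1+s)^2}\right]. \tag{S3}
$$

This has the sign of $1+s-\sqrt\Theta$, which proves Eq. (8).

## III. Joint Optimization of $\Phi_{zy}$ and $\Phi_{zz}$

### A. Scaling Law

The inverse of Eq. (6) is

$$
\Phi_{zz}=\frac rp,\qquad \frac{D\Phi_{zy}^2}F=s\,\frac{(1+r/p)^2}{1+r}. \tag{S4}
$$

The change of variables is thus a homeomorphism of the closed quadrant and a diffeomorphism of its interior. Optimal strategies correspond to minimizers of $W$ on $s,r\ge0$.

On the axes, $W(s,0)=ps$ and $W(0,r)=qr$. Away from the origin, they contain neither a minimizer nor a stationary point. Memory-based solutions therefore correspond to stationary points of $W$ with $s,r>0$. Both $W$ and the right-hand sides of Eq. (S4) involve only the parameters $\beta$ and $\delta$, which proves (i).

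### B. Necessary Condition

By Eq. (S3) and its mirror image under $(s,p)\leftrightarrow(r,q)$, a point with $s,r>0$ is stationary if and only if

$$
\frac{s(1+s)}{q+s}=\frac{r(1+r)}{p+r}=\frac{(1+s)^2(1+r)^2}{\lambda}. \tag{S5}
$$

The first expression is the product of the increasing functions $s/(q+s)$ and $1+s$, and it runs from $0$ to $\infty$. The second behaves in the same way. For each $k>0$, the equations

$$
k(q+s)=s(1+s),\qquad k(p+r)=r(1+r) \tag{S6}
$$

therefore have unique positive solutions $s(k)$ and $r(k)$, which increase continuously from $0$ to $\infty$. The stationary points correspond one-to-one to the roots of

$$
\Lambda(k)=\lambda,\qquad\text{where}\quad \Lambda(k):=\frac{(1+s(k))^2(1+r(k))^2}{k}.
$$

Add the two equations (S6) and use $p+q=1$:

$$
k(1+s+r)=s+r+s^2+r^2<(s+r)(1+s+r).
$$

Hence $s+r>k$, and so

$$
\Lambda(k)>\frac{(1+k)^2}{k}\ge4. \tag{S7}
$$

In particular, the continuous function $\Lambda$ diverges as $k\to0$ and as $k\to\infty$. Its range is thus a closed half-line $[\lambda_T,\infty)$, where $\lambda_T>4$ depends only on $\beta$. A memory-based solution exists exactly when $\lambda\ge\lambda_T$.

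### C. Sufficient Condition

For $s,r>0$,

$$
W=\frac{sr\,(L-\lambda)}{(1+s)(1+r)},\qquad L(s,r):=(1+s)(1+r)\left(1+\frac pr+\frac qs\right). \tag{S8}
$$

So $W$ takes a negative value exactly when $\lambda>\lambda_C:=\inf L$.

Since $W\ge ps+qr-\lambda$, the minimum of $W$ is attained. For every $\lambda>\lambda_C$ this minimum is negative, so each minimizer lies off the axes and is a memory-based solution. Therefore

$$
\lambda_T\le\lambda_C\le L\!\left(\tfrac12,\tfrac12\right)=\frac{27}4,
$$

which completes Eq. (9).

Substituting $\beta=p/(2q)$ in Eq. (4) gives

$$
\Theta_Q=\frac{\lambda}{2+2p},\qquad \Theta_M=\frac{\lambda}{4+8p+4\sqrt{p(8+5p)}}.
$$

Equation (10) now follows from $2+2p<4<\lambda_T\le\lambda_C$ and

$$
\lambda_C\le L(1,\sqrt p)<2(1+\sqrt p)(2+\sqrt p)=4+2p+6\sqrt p<4+8p+4\sqrt{p(8+5p)}.
$$

This proves (ii).

### D. Discontinuity and Nonmonotonicity

We have $W\ge s(p-\lambda r)+qr$. This is positive for $r<p/\lambda$, except at the origin, so the origin is a strict local minimum.

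At a stationary point, Eq. (S3) gives $\lambda r>p$, and its mirror image gives $\lambda s>q$. By Eq. (S4), $\Phi_{zz}>1/\lambda$ and $D\Phi_{zy}^2/F\ge s>q/\lambda$. For $\lambda<\lambda_C$, the origin is the only minimizer by Eq. (S8). For $\lambda>\lambda_C$, every minimizer obeys the two bounds just proved. Both gains therefore jump, which proves (iii).

By Eq. (5), $\lambda>27/4$ once $Q/(MF)$ is large enough. By the same equation, $\lambda\to0$ when $E$ or $D$ alone tends to $0$ or to $\infty$. Part (iv) now follows from Eq. (9). ∎

## IV. Dependence on Environmental Volatility

Let the state obey $dx_t=-\varepsilon x_t\,dt+\sqrt{\varepsilon D}\,d\omega_t$ with $\varepsilon>0$. We use the rescaling of Ref. [4]. In the time variable $\varepsilon t$, the model is again (1)–(3), with control $v/\varepsilon$, memory noise $F/\varepsilon$, and control weight $\varepsilon^2M$.

All results therefore hold with $\lambda$ replaced by $\lambda/\varepsilon$ and the gains measured in the new time unit. In particular, memory strictly lowers the optimal cost if and only if $\varepsilon<\lambda/\lambda_C$. The transition in $\varepsilon$ is thus monotonic.

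## V. Exact Phase Boundaries

This section proves the Proposition. Put $m:=1-k$, so that Eq. (S6) reads

$$
kq=s(s+m),\qquad kp=r(r+m). \tag{S9}
$$

In particular, $m>-\min\{s,r\}$.

### A. Appearance of Memory-Based Solutions

Differentiating Eq. (S6) with respect to $k$ gives $ks'/(1+s)=s/(2s+m)$, and likewise for $r$. Hence

$$
\frac{k\Lambda'}{\Lambda}=\frac{2s}{2s+m}+\frac{2r}{2r+m}-1=\frac{4sr-m^2}{(2s+m)(2r+m)}.
$$

This has the sign of $2\sqrt{sr}-m$, which increases strictly with $k$ from $-1$ to $\infty$. So $\Lambda$ decreases strictly up to the unique point $k_T$ at which $m=2\sqrt{sr}$, and increases strictly afterwards. Consequently $\lambda_T=\Lambda(k_T)$, and each $\lambda>\lambda_T$ has exactly one root on either side of $k_T$.

At $k_T$, write $r=\tau^2s$ with $\tau>0$, so that $m=2\tau s$. Equation (S9) becomes

$$
kq=s^2(1+2\tau),\qquad kp=s^2\tau^3(2+\tau).
$$

The ratio of these equations is the first relation in Eq. (11). It determines $\tau$ uniquely, because $\tau/(1+2\tau)$ and $\tau^2(2+\tau)$ both increase.

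Their sum is $1-2\tau s=s^2(R^2-\tau^2)$, whose positive root is $s=1/(R+\tau)$. Then $r=\tau^2/(R+\tau)$ and $k=(R-\tau)/(R+\tau)$. Substituting in $\Lambda$ gives the value of $\lambda_T$ in Eq. (12).

### B. Switch of the Optimal Strategy

At a stationary point, Eq. (S9) and $k\lambda=(1+s)^2(1+r)^2$ give

$$
kW=sr\left[(r+m)+(s+m)+k-(1+s)(1+r)\right]=sr\,(m-sr).
$$

The factor $m-sr$ decreases strictly with $k$ from $1$ to $-\infty$. Let $k_C$ be its zero. At $k_T$ we have $0<m<1$ and $sr=m^2/4<m$, so $k_T<k_C$. The root below $k_T$, which has the smaller $\Phi_{zz}$, thus has $W>0$ and is never optimal.

The minimum of $W$ is negative exactly when $\Lambda(k)=\lambda$ has a root $k>k_C$. Since $\Lambda$ increases beyond $k_T$, it follows that $\lambda_C=\Lambda(k_C)>\lambda_T$.

At $k_C$ we have $k=1-sr$, and Eq. (S9) becomes

$$
kq=s^2(1+r),\qquad kp=r^2(1+s).
$$

The sum of these equations factors as $(s+r-1)(1+s)(1+r)=0$. Hence $r=\rho$ and $s=1-\rho$ for some $\rho\in(0,1)$.

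Their ratio is the second relation in Eq. (11). It determines $\rho$ uniquely, because $\rho/(1+\rho)$, $\rho/(1-\rho)$, and $(2-\rho)/(1-\rho)$ all increase. Finally, $\Lambda(k_C)=(2+sr)^2/(1-sr)$, which is the value of $\lambda_C$ in Eq. (12). ∎
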